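\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{latexsym,amssymb,amsmath,cite}
\newcommand{\defi}{\stackrel{\bigtriangleup}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Asymptotically Optimal Link Functions for the Gradient-Trained Convex Mixture of Two Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive convex mixture of two filters obtains its weight by passing a gradient-trained variable through the logistic function. We ask which link function is best for this purpose on individual sequences. We consider the squared error, signals bounded by $Y$, constant learning rates, and all nondecreasing continuously differentiable links, clipped or not, that obey the LMS step size condition. Over this class, the least worst-case regret to the better filter after $n$ samples is $4Y^2\ln\ln n+O(Y^2)$, and the Gaussian distribution function attains it. We also find the best trade-off between the transient and the steady-state errors. If the regret on every time window $I$ must be at most $A+\delta|I|$, then the least possible $A$ is asymptotic to $4\pi Y^3/\sqrt{\delta\ln(Y^2/\delta)}$ as $\delta\to0$, and an explicit deformation of the Gaussian link attains it. For the logistic link, these two quantities are at least of order $\ln n$ and $1/\delta$. The $\ln\ln n$ lower bound remains valid for an unconstrained auxiliary vector of any dimension, if the link has three bounded derivatives.
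\end{abstract}

\section{Introduction}
\label{sec:introduction}
When it is not known which of two adaptive filters suits a signal, one can run both and learn a convex combination of their outputs. In the scheme of \cite{convex}, the combination weight is the logistic function of an auxiliary variable, which follows the gradient of the squared error and is clipped so that adaptation does not stall. Under statistical models and approximations, this mixture matches the better filter in the steady-state \cite{convex,kozat}. Donmez, Tunc and Kozat \cite{dtk,dtk2} analyzed it for arbitrary bounded signals. They bounded its loss by a multiple of the loss of the best convex combination plus a transient term, provided that the weight stays in a range $[\lambda^+,1-\lambda^+]$. For fixed $\lambda^+<1/2$, their multiplier stays away from one at every learning rate, by an amount that depends on how much the slope of the logistic function varies over this range.

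The shape of the link is thus central to their trade-off between transient and steady-state performance, but it is taken as given. A rescaled logistic function has been proposed for practical reasons \cite{lazaro,survey}, yet we know of no attempt to optimize over links. The closest general theory treats gradient descent through a link as an approximation of mirror descent \cite{amid}. For convex losses, it gives regret $O(n^{2/3})$ \cite{ghai}, recently improved to $O(\sqrt n)$ \cite{barakat}. Methods that reweight the filters directly do much better under the squared error. They have bounded regret to the better filter \cite{vovk,averaging}, and with weight sharing they pay a transient of order $\ln(1/\delta)$ for a steady-state excess of $\delta$ per sample \cite{tracking,adamskiy}. How much of this gap can be closed by keeping the gradient update and changing only the link?

We answer this question, including the leading constants, for constant learning rates and for nondecreasing continuously differentiable links that obey the LMS step size condition. The best regret to the better filter grows like $\ln\ln n$, and the best transient grows like $1/\sqrt{\delta\ln(1/\delta)}$. Both optima come from the Gaussian distribution function, i.e., the probit link, and the logistic link attains neither order. Hence a good link nearly closes the gap when the loss is counted from the first sample, whereas a polynomial gap in tracking remains for every link in the class. Unconstrained vector parameters with smooth links do not remove the $\ln\ln n$ term. We also show that constant-step mirror descent, in its dual averaging form, has regret at least of order $\ln n$ with every nondecreasing link. At this scale, the gradient update is therefore strictly better than the algorithm that it is usually taken to approximate.

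Section~\ref{sec:problem} defines the mixtures and the two performance measures. Section~\ref{sec:analysis} gives the upper and lower bounds in three theorems, followed by a lemma on the logistic link and mirror descent. Section~\ref{sec:conclusion} summarizes the results and their limits.

\section{Problem Description}
\label{sec:problem}
The desired signal $y(t)$ and the filter outputs $\hat y_1(t),\hat y_2(t)$ are arbitrary sequences in $[-Y,Y]$, with $Y$ known. The mixture outputs $\hat y(t)=\lambda(t)\hat y_1(t)+(1-\lambda(t))\hat y_2(t)$. We write $e(t)\defi y(t)-\hat y(t)$ and $d(t)\defi\hat y_1(t)-\hat y_2(t)$. A mixture is specified by a closed interval $J\subseteq\R$, a link $\sigma:J\to[0,1]$, a starting point $\rho(1)\in J$ and a learning rate $\mu>0$, through
\begin{equation}
\lambda(t)=\sigma(\rho(t)),\qquad
\rho(t+1)=\Pi_J\big[\rho(t)+\mu e(t)d(t)\sigma'(\rho(t))\big],
\label{eq:update}
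\end{equation}
where $\Pi_J$ clips to $J$. We call the mixture \emph{admissible} if $\sigma$ is nondecreasing and continuously differentiable, and
\begin{equation}
4\mu Y^2\sigma'(\rho)^2\le2\quad\text{for all }\rho\in J.
\label{eq:stable}
\end{equation}
This is the LMS step size condition for the effective regressor $d(t)\sigma'(\rho(t))$. For the logistic link $\sigma(\rho)=1/(1+\exp(-\rho))$, it reads $\mu Y^2\le8$, which holds for all the learning rates in \cite{dtk}.

For a window $I$ of consecutive times, let $L_I(\hat y,y)\defi\sum_{t\in I}(y(t)-\hat y(t))^2$, and write $L_n$ when $I=\{1,\dots,n\}$. The \emph{regret} of a mixture and its \emph{transient cost} at steady-state excess $\delta>0$ are
\begin{align*}
R_n&\defi\sup\Big\{L_n(\hat y,y)-\min_{i=1,2}L_n(\hat y_i,y)\Big\},\\
A(\delta)&\defi\sup\Big\{L_I(\hat y,y)-\min_{i=1,2}L_I(\hat y_i,y)-\delta|I|\Big\}.
\end{align*}
Both suprema run over all signals, and the second also runs over all windows. The mixture is not restarted at the beginning of a window, so $A(\delta)$ includes the cost of changing from one filter to the other.

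Dividing the signals by $2Y$ and replacing the link by the \emph{normalized link} $x\mapsto\sigma(2Y\sqrt\mu\,x)$ reduces \eqref{eq:update} to the case $Y=1/2$, $\mu=1$. All losses, as well as $\delta$, are then divided by $4Y^2$. Every proof below uses this normalization, and we drop the time index where possible. Put
\[
u\defi1-\lambda,\qquad g\defi ed,\qquad e_i\defi y-\hat y_i .
\]
Then the update before clipping is $\rho\mapsto\rho+g\sigma'(\rho)$, and \eqref{eq:stable} reads $\sigma'\le\sqrt2$. Since $e_1=e-ud$ and $e_2=e+\lambda d$, the regrets of one sample to the two filters are
\begin{equation}
e^2-e_1^2=2ug-u^2d^2,\qquad e^2-e_2^2=-2\lambda g-\lambda^2d^2 .
\label{eq:gain}
\end{equation}
The numbers $e,e_1,e_2,d$ lie in $[-1,1]$, so
\begin{equation}
|g|\le1,\qquad \lambda g=e(e_2-e)\le1/4 .
\label{eq:range}
\end{equation}
All asymptotic estimates are uniform over signals and mixtures, and implied constants are absolute.

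\section{A Deterministic Analysis of the Link}
\label{sec:analysis}
We begin with guarantees for the probit link and for a deformation of it. We then construct signals showing that no admissible mixture improves on them asymptotically, and extend the regret lower bound to vector parameters. A final lemma treats the logistic link and mirror descent.

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. Put $U(\lambda)\defi\phi(\Phi^{-1}(\lambda))$ for $0<\lambda<1$, and $U(\lambda)\defi0$ otherwise. For $0\le\eps\le1$, define $\sigma_\eps$ on $\R$ by
\begin{equation}
\sigma_\eps'=\sqrt{U(\sigma_\eps)^2+\eps^2},\qquad\sigma_\eps(0)=1/2,
\label{eq:link}
\end{equation}
and use it as a link on $J=\sigma_\eps^{-1}([0,1])$. Thus $\sigma_0=\Phi$ with $J=\R$, while for $\eps>0$ the weight reaches $0$ and $1$ at the ends of a bounded interval.\\

\noindent
{\bf Theorem 1:} Let $\mu=1/(4Y^2)$ and $\rho(1)=0$. The mixtures with links $\sigma_\eps$ are admissible. The probit link $\sigma_0$ satisfies
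\begin{equation}
R_n\le4Y^2(\ln\ln n+5)\quad\text{for all }n\ge3 .
\label{eq:up1}
\end{equation}
As $\delta/Y^2\to0$, there is a choice $\eps=(1-o(1))\sqrt\delta/Y$ for which $\sigma_\eps$ satisfies
\begin{equation}
A(\delta)\le(1+o(1))\frac{4\pi Y^3}{\sqrt{\delta\ln(Y^2/\delta)}} .
\label{eq:up2}
\end{equation}

The bound \eqref{eq:up1} needs neither clipping nor knowledge of $n$. The Gaussian law enters through the hazard rate $r\defi\sigma'/(1-\sigma)$ of the normalized link. The proof shows that the regret to the first filter is controlled by $2\int d\rho/r$ as long as $r'\le1$. The fastest growth allowed is $r\approx\rho$, which is a Gaussian tail. The term $\eps$ in \eqref{eq:link} lets the weight leave an endpoint quickly, at a price of about $\eps^2/4$ per sample.\\

\noindent
{\bf Proof:} Admissibility follows from $(\sigma_\eps')^2\le1/(2\pi)+1$. Since $\sigma_\eps(-\rho)=1-\sigma_\eps(\rho)$, it suffices to bound the regret to the first filter. We telescope a potential, as in \cite{KiWa,dtk}. The function $\exp(-x^2/2)$ is concave on $[-1,1]$, which is the exp-concavity used in \cite{averaging}. Its tangent at $e$, evaluated at $e_1$, gives
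\begin{equation}
e^2-e_1^2\le2\ln(1+ug).
\label{eq:expc}
\end{equation}
Algorithms of the Prod type \cite{prod,softbayes} multiply a weight by such factors $1+ug$. We look for a function of $\rho$ that grows at least as fast under \eqref{eq:update}.

Write $\sigma=\sigma_\eps$ and $u=1-\sigma$ on all of $\R$, and set
\[
H(\rho)\defi\int_0^\rho\frac{u(x)}{\sigma'(x)}\,dx,\qquad w\defi\exp(H).
\]
Where $0<\sigma<1$, let $z=\Phi^{-1}(\sigma)$. Then $\sigma''=-z\phi(z)$ there, and $\sigma''=0$ elsewhere. So $\sigma''$ is continuous, $|\sigma''|\le\phi(1)<1/4$, and $\sigma''\to0$ as $u\to0$, uniformly in $\eps$. Differentiating twice,
\begin{equation}
\frac{w''}{w}=\frac{u^2-(\sigma')^2-u\sigma''}{(\sigma')^2}=\frac{u^2v-\eps^2}{(\sigma')^2},
\label{eq:w}
\end{equation}
where $v=1+z\phi(z)/u-\phi(z)^2/u^2$ for $0<u<1$, and $v=1$ otherwise. For $0<u<1$, $v$ is the variance of a standard Gaussian variable conditioned to exceed $z$. Hence $v>0$, which is an inequality of Sampford \cite{sampford}.

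Let $\rho^+=\rho+g\sigma'(\rho)$, and write $\Delta f=f(\rho^+)-f(\rho)$ for any function $f$. If $w$ is convex on the segment between $\rho$ and $\rho^+$, then
\begin{equation}
w(\rho^+)\ge w(\rho)(1+ug),\quad\text{and hence}\quad e^2-e_1^2\le2\Delta H .
\label{eq:step}
\end{equation}

\emph{The case $\eps=0$.} Here $w$ is convex everywhere, so the regret is at most $2H(\rho(n+1))$. A step has length at most $\phi(\rho)$. This is always less than $0.4$, and it is less than $0.4/n$ when $|\rho|\ge\sqrt{2\ln n}$. Therefore $|\rho(n+1)|\le1+\sqrt{2\ln n}$. For $x>0$, Mills' ratio $H'(x)$ is at most $\min\{\sqrt{\pi/2},1/x\}$. Thus, for $n\ge3$,
\begin{equation}
2H(|\rho(n+1)|)\le\sqrt{2\pi}+2\ln\big(1+\sqrt{2\ln n}\big)\le\ln\ln n+5 .
\label{eq:H}
\end{equation}
Since $H$ is increasing, this proves \eqref{eq:up1}.

\emph{The case $\eps\to0$.} On the segment between $\rho\in J$ and $\rho^+$, we have
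\begin{equation}
|\sigma'(x)-\sigma'(\rho)|\le\sigma'(\rho)\max|\sigma''|\le\sigma'(\rho)/4,
\label{eq:seg}
\end{equation}
where the maximum is over the segment. Suppose that the segment meets $\{u\le\alpha\}$, where $\alpha=\alpha(\eps)\to0$. At such a point $\sigma'=o(1)$, so \eqref{eq:seg} gives $\sigma'(\rho)=o(1)$. As $u(\rho)\ge0$, both $|u|$ and $|\sigma''|$ are $o(1)$ on the whole segment. By \eqref{eq:seg} and \eqref{eq:range}, we then have on the segment
\begin{equation}
\sigma'(x)=(1+o(1))\sigma'(\rho),\quad w(x)=(1+o(1))w(\rho),\quad -1\le g\le\tfrac14+o(1).
\label{eq:near}
\end{equation}

As a function of $u$, the product $u^2v$ does not depend on $\eps$. It is continuous and positive for $u>0$, and is at least one for $u\ge1$. So there is $\alpha_1\to0$ such that $w''\ge0$ wherever $u\ge\alpha_1$. By the preceding paragraph, there is also $\alpha_2\to0$ such that every segment meeting $\{u\le\alpha_1\}$ lies inside $\{u\le\alpha_2\}$. Define
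\[
G(\rho)\defi\int_0^\rho\frac{\mathbf 1\{u(x)\le\alpha_2\}}{\sigma'(x)}\,dx,\qquad P\defi2H-\tfrac34\eps^2G .
\]
We claim that every sample satisfies
\begin{equation}
e^2-e_1^2\le\Delta P+\big(\tfrac14+o(1)\big)\eps^2 .
\label{eq:P}
\end{equation}
If the segment avoids $\{u\le\alpha_1\}$, then \eqref{eq:step} holds. Moreover, either $\Delta G=0$, or \eqref{eq:near} applies with $\alpha=\alpha_2$ and gives $\Delta G\le\frac14+o(1)$. This proves \eqref{eq:P} in this case. If the segment meets $\{u\le\alpha_1\}$, we use $w''\ge-\eps^2w/(\sigma')^2$ from \eqref{eq:w}. Taylor's formula and \eqref{eq:near} give
\[
w(\rho^+)/w(\rho)\ge1+ug-\big(\tfrac12+o(1)\big)\eps^2g^2 .
\]
Since $ug=o(1)$, \eqref{eq:expc} yields $e^2-e_1^2\le2\Delta H+(1+o(1))\eps^2g^2$. The range of $g$ in \eqref{eq:near} implies $g^2\le\frac14-\frac34g+o(1)$, and $\Delta G=g+o(1)$. So \eqref{eq:P} holds again.

Clipping cannot decrease $P$, because $P$ is increasing to the left of $J$ and decreasing to the right of $J$. Summing \eqref{eq:P} over a window $I$ therefore bounds the regret by $(\frac14+o(1))\eps^2|I|+\max_JP-\min_JP$. With the substitution $\lambda=\sigma(x)$ and the symmetry of $U$,
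\[
\max_JP-\min_JP\le\int_0^1\frac{2(1-\lambda)+\eps^2}{U(\lambda)^2+\eps^2}\,d\lambda
=2(1+\eps^2)\int_0^{1/2}\frac{d\lambda}{U(\lambda)^2+\eps^2}.
\]
The Gaussian tail estimate gives $U(\lambda)^2\sim2\lambda^2\ln(1/\lambda)$ as $\lambda\to0$. Hence the part of the last integral over $[\eps,1/2]$ is $O(1/(\eps\ln(1/\eps)))$. On $[0,\eps]$ we have $U(\lambda)^2\ge(2-o(1))\lambda^2\ln(1/\eps)$. Using $\int_0^\infty dx/(ax^2+b)=\pi/(2\sqrt{ab})$, we obtain
\[
\max_JP-\min_JP\le(1+o(1))\frac{\pi}{\eps\sqrt{2\ln(1/\eps)}} .
\]
Choose $\eps=(2-o(1))\sqrt\delta$ so that the last term of \eqref{eq:P} is at most $\delta$. Then $A(\delta)\le(1+o(1))\pi/(2\sqrt{\delta\ln(1/\delta)})$, which is \eqref{eq:up2} in normalized units. $\Box$\\

The same potential also handles the benchmark of \cite{dtk}, namely $\hat y_\beta=\beta\hat y_1+(1-\beta)\hat y_2$. For the probit link with $\rho(1)=0$, $\mu Y^2\le1/8$ and $n\ge3$,
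\begin{equation}
(1-2\mu Y^2)\,L_n(\hat y,y)\le\min_{\beta\in[0,1]}L_n(\hat y_\beta,y)+\frac{\ln\ln n+5}{\mu}.
\label{eq:beta}
\end{equation}
To see this, take $Y=1/2$ and $\mu\le1/2$, without rescaling the link. By the convexity of $w$, the increments of $H(\rho)$ and $H(-\rho)$ are at least $\ln(1+\mu ug)$ and $\ln(1-\mu\lambda g)$. Let $H_\beta(\rho)=\beta H(\rho)+(1-\beta)H(-\rho)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\frac2\mu\Delta H_\beta\ge2(\beta-\lambda)g-2\mu g^2\big[(\beta-\lambda)^2+\beta(1-\beta)\big]
\ge\Big(1-\frac\mu2\Big)e^2-(y-\hat y_\beta)^2 .
\]
Summing and using \eqref{eq:H}, which remains valid for smaller steps, gives \eqref{eq:beta}. At the price of the term $\ln\ln n$, the multiplier now tends to one as $\mu\to0$, and no condition on $\lambda(t)$ is needed.

We next show that both bounds of Theorem 1 are asymptotically the best possible.\\

\noindent
{\bf Theorem 2:} There is an absolute constant $C$ such that every admissible mixture satisfies
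\begin{equation}
R_n\ge4Y^2(\ln\ln n-C)\quad\text{for all }n\ge3 .
\label{eq:low1}
\end{equation}
As $\delta/Y^2\to0$, uniformly over admissible mixtures,
\begin{equation}
A(\delta)\ge(1-o(1))\frac{4\pi Y^3}{\sqrt{\delta\ln(Y^2/\delta)}} .
\label{eq:low2}
\end{equation}

Since the bounds are uniform, the link, the clipping interval, the starting point and the learning rate may all be tuned to $n$ or to $\delta$. No symmetry or second derivative is assumed. The proof shows that a hazard rate which grows too fast admits a periodic signal with a positive regret in every period. Such cycles have been used to prove lower bounds for finite-state predictors \cite{dar}. A hazard rate which does not grow too fast makes the weight slow to approach an endpoint, and slow to leave it.\\

\noindent
{\bf Proof:} Exchanging the filters replaces $\sigma(\rho)$ by $1-\sigma(-\rho)$, so we may assume $\lambda(1)\le1/2$. The mixture is deterministic, so choosing each sample according to the current state defines an individual sequence. Padding with zeros shows that the regret on fewer than $n$ samples is also at most $R_n$. Unless stated otherwise, regret is measured against the first filter. We write $\psi\defi\ln(1/u)$, so that $r=\sigma'/u=d\psi/d\rho$.

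\emph{Step 1: Available samples.} In any state, each $g$ with $-\max\{\frac14,\lambda\}\le g\le\frac14$ is produced by a sample with
\begin{equation}
|d|\le|g|\min\{2,\,1+4|g|\}.
\label{eq:d}
\end{equation}
Indeed, take $y=\frac12$. If $g\ge0$, take $(\hat y_1,\hat y_2)=(x-\frac12,-\frac12)$ and $\kappa=\lambda$. If $g<0$, exchange these two outputs and take $\kappa=u$. We need $x\in[0,1]$ with $x(1-\kappa x)=|g|$. The left side vanishes at $x=0$, is at least $\frac14$ at $x=\frac12$, and equals $1-\kappa$ at $x=1$, so a solution exists. The smallest solution has $\kappa x\le\frac12$. Hence $x\le2|g|$ and $x=|g|+\kappa x^2\le|g|+4g^2$.

We call this sample the \emph{move} $g$. Before clipping, it displaces $\rho$ by $ugr$. By \eqref{eq:gain} and \eqref{eq:d},
\begin{equation}
e^2-e_1^2\ge2ug(1-2g)\ge ug\qquad\text{for }0\le g\le\tfrac14 .
\label{eq:fwd}
\end{equation}
The same bounds, with $\lambda$ in place of $u$, hold for the regret of the move $-g$ to the second filter. To \emph{advance with $\gamma$} to a target means to repeat the move $\gamma$, shortening the last move so as to land on the target. If the target is never reached, the full moves continue forever.

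\emph{Step 2: A bound on the hazard rate.} Let $\delta$ be smaller than a suitable absolute constant, and put
\[
\ell\defi\ln(1/\delta),\qquad\tau\defi\exp(-\sqrt\ell),\qquad\zeta\defi\ell^{-2}.
\]
Note that $\tau$ tends to zero faster than any power of $1/\ell$, and more slowly than any positive power of $\delta$. With $\ln_+=\max\{\ln,0\}$, define the decreasing function
\[
Q(u)\defi32+\Big(1+\frac1\ell\Big)\Big(2\ln\frac1u+\frac{4\delta}{u^2}\Big)+10\ln_+\frac{\sqrt\delta}{\tau^3u}.
\]
Call the mixture \emph{exploitable} if, for some $\delta'>\delta$ and some signals, its regret on the first $T$ samples is at least $\delta'T-2$ for every $T$. We claim that a mixture which is not exploitable satisfies
\begin{equation}
r(\rho)^2<Q(u(\rho))\quad\text{whenever }\rho\ge\rho(1)\text{ and }u(\rho)\ge\tau\sqrt\delta .
\label{eq:hazard}
\end{equation}

Suppose that \eqref{eq:hazard} fails. Let $\rho_0$ be the smallest point at which it fails, and let $u_0,r_0$ be the values there. On $J\cap[\rho(1),\rho(1)+\frac18]$, admissibility gives $u>\frac14$ and $r^2<32$. Hence $\rho_0>\rho(1)+\frac18$, and $r_0^2=Q(u_0)$ by continuity. We distinguish two regimes:
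\[
\text{(I) }u_0\ge\sqrt\delta/\tau^2,\text{ with }\gamma\defi\tau;\qquad
\text{(II) }u_0<\sqrt\delta/\tau^2,\text{ with }\gamma\defi\tfrac14 .
\]
Set $s\defi\gamma u_0$ and $D\defi4(1-\zeta)sr_0$. We have $r_0^2=O(\ell)$ in (I) and $r_0^2=O(\tau^{-2})$ in (II). In both regimes,
\begin{equation}
\tau\sqrt\delta/4\le s\le\tau,\qquad sr_0^2=O(\tau\ell),\qquad D<\tfrac18 .
\label{eq:sizes}
\end{equation}
On the interval $B=[\rho_0-D,\rho_0]$, the minimality of $\rho_0$ gives $r^2\le Q(u)\le r_0^2$. Consequently $0\le\ln(u/u_0)\le Dr_0=O(\tau\ell)$ on $B$. Every point of $B$ is reached from $\rho_0$ by one backward move with $|g|\le4(1-\zeta)\gamma$. Step 1 permits this move, because $4\tau\le\frac14$ in (I) and $1-\zeta\le1-u_0$ in (II).

A \emph{tour} consists of such a backward move followed by forward moves that return to $\rho_0$. Its displacements $ugr$ sum to zero. By \eqref{eq:gain}, its total regret therefore equals
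\begin{equation}
\sum\big[\,2ug(1-r/r_0)-u^2d^2\,\big].
\label{eq:tour}
\end{equation}
The first term in the bracket vanishes for the backward move and is nonnegative for the forward moves. We look for a tour whose regret exceeds $\delta$ times its length.

First suppose that $r(x)<(1-\zeta)r_0$ at some $x\in[\rho_0-D,\rho_0-\zeta D]$. Move back to $x$ and advance with $\gamma$ to $\rho_0$. By \eqref{eq:fwd}, each full move has regret at least $s\ge2\delta$. If the advance ends, we estimate \eqref{eq:tour} as follows.
\begin{itemize}
\item Every move has $u^2d^2=O(s^2)$.
\item The first forward move has $ug\ge\min\{s,\zeta D/r_0\}\ge3\zeta s$, so it contributes at least $6\zeta^2s-O(s^2)$.
\item A full move from a point with $r\le r_0/2$ contributes at least $s-O(s^2)>\delta$.
\item Every other full move covers a distance greater than $D/8$, so there are at most eight of them.
\end{itemize}
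Only the backward move and the last move remain. So the regret minus $\delta$ times the length is at least $6\zeta^2s-O(s^2+\delta)$, which is positive by \eqref{eq:sizes}.

Now suppose that $r\ge(1-\zeta)r_0$ throughout $[\rho_0-D,\rho_0-\zeta D]$. Let $x_j=\rho_0-jD/4$, with values $u_j,r_j$, and take the tour $x_0,x_4,x_3,x_2,x_1,x_0$. The forward move $g_j$ from $x_j$ has $u_jg_j=D/(4r_j)\in[(1-\zeta)s,s]$. In particular $g_j\le\gamma$, so this move is permitted. Also,
\[
\ln(u_j/u_0)=\int_{x_j}^{\rho_0}r\,d\rho\ge(1-O(\zeta))\,jsr_0^2 .
\]
Let $m$ be the infimum of $-uQ'(u)$ over the values of $u$ on $B$, ignoring the one corner of $Q$. Then $r_j^2\le Q(u_j)\le r_0^2-m\ln(u_j/u_0)$, so
\[
1-r_j/r_0\ge\tfrac12\big(1-r_j^2/r_0^2\big)\ge(1-O(\zeta))\,jsm/2 .
\]
The values of $(ug)^2$ along the tour sum to at most $(16+4)s^2$. By \eqref{eq:d} and \eqref{eq:tour}, the regret of the tour is at least
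\begin{equation}
(1-O(\zeta))\,10ms^2-20s^2\min\{2,1+16\gamma\}^2 .
\label{eq:five}
\end{equation}
In (I), $m\ge2(1+1/\ell)$ and $\delta\le\tau^2s^2$. So \eqref{eq:five} is at least $(20/\ell-O(\zeta))s^2>5\delta$. In (II), $u<\sqrt\delta/\tau^3$ throughout $B$, so that
\[
m\ge10+8(1+1/\ell)(1-O(\tau\ell))\,\delta/u_0^2 .
\]
As $s=u_0/4$, \eqref{eq:five} is at least $(20-O(\zeta))s^2+5\delta(1+1/\ell-O(\zeta))>5\delta$. This tour has length five, so it has the required property.

Finally, advance with $\frac14$ from $\rho(1)$ to $\rho_0$, and then repeat the tour forever. Each full move of an advance has regret at least $2\delta$, which also covers advances that never end. Each backward move has regret at least $-1$, and all other moves have nonnegative regret. For $\delta'\in(\delta,2\delta]$ close enough to $\delta$, each complete tour has average regret at least $\delta'$. The initial advance and an incomplete tour together fall short of this average by less than $2$. So the mixture is exploitable, and \eqref{eq:hazard} is proved.

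\emph{Step 3: The regret.} Since $R_n\ge0$, we may assume that $n$ is large and that $R_n\le\ln\ln n$. With $\delta=n^{-1/2}$, the mixture is then not exploitable. By \eqref{eq:hazard}, $r^2\le33+2\psi$ for $\rho\ge\rho(1)$ and $u\ge n^{-1/8}$. Advance with $\tau$ to the level $u=n^{-1/8}$. This takes at most $n$ moves, since otherwise \eqref{eq:fwd} would give $R_n\ge\tau n^{7/8}$.

Consider $F=\ln(33+2\psi)$ during one move, and let $\psi_-$ be the value of $\psi$ at its start. The move has length at most $ug\sqrt{33+2\psi_-}$, and along it
\[
\frac{dF}{d\rho}=\frac{2r}{33+2\psi}\le\frac{2}{\sqrt{33+2\psi_-}} .
\]
So $F$ increases by at most $2ug$. Summing \eqref{eq:fwd}, we get
\[
R_n\ge(1-2\tau)\ln\frac{33+\frac14\ln n}{33+2\ln2}=\ln\ln n-O(1),
\]
which proves \eqref{eq:low1}.

\emph{Step 4: The transient cost.} We may assume $A(\delta)<\infty$, so the mixture is not exploitable. By \eqref{eq:hazard},
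\[
(\sigma')^2\le(1+o(1))(\ell u^2+4\delta)\qquad\text{for }\tau\sqrt\delta\le u\le\sqrt\delta .
\]
Advance with $\frac14$ to the level $u=\tau\sqrt\delta$. The advance ends, because each full move has regret at least $2\delta$. Now open a window, and repeat the move $-\tau$ as long as $u<\sqrt\delta$. Since $\delta=o(\tau)$, the regret of each such move to the second filter exceeds $\delta$ by at least $(2-o(1))\tau$. In particular, the number $N$ of these moves is finite.

This time let $F(u)=\int_0^u dx/(\ell x^2+4\delta)$. A move starting at the value $u_-$ has length at most $(1+o(1))\tau\sqrt{\ell u_-^2+4\delta}$. On its part with $u\le\sqrt\delta$, we have $u\ge u_-$, and hence $|dF/d\rho|\le(1+o(1))/\sqrt{\ell u_-^2+4\delta}$. So this part increases $F$ by at most $(1+o(1))\tau$. Therefore
\[
(1+o(1))\tau N\ge F(\sqrt\delta)-F(\tau\sqrt\delta)
=\frac{\arctan(\sqrt\ell/2)-\arctan(\tau\sqrt\ell/2)}{2\sqrt{\ell\delta}}
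=\frac{\pi-o(1)}{4\sqrt{\ell\delta}} .
\]
It follows that $A(\delta)\ge(2-o(1))\tau N\ge(1-o(1))\pi/(2\sqrt{\ell\delta})$. This is \eqref{eq:low2} in normalized units. $\Box$\\

One might hope to avoid \eqref{eq:low1} by computing the weight from many parameters. We therefore consider a link $\sigma:\R^p\to[0,1]$, with $\lambda(t)=\sigma(\rho(t))$ and the unconstrained update
\begin{equation}
\rho(t+1)=\rho(t)+\mu e(t)d(t)\nabla\sigma(\rho(t)).
\label{eq:vector}
\end{equation}

\noindent
{\bf Theorem 3:} There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, and let the normalized link be three times continuously differentiable, with derivatives of orders one to three bounded by $n^c$ in operator norm. Then, for every dimension $p$ and every starting point, the mixture \eqref{eq:vector} satisfies $R_n\ge4Y^2(\ln\ln n-C)$.\\

Neither monotonicity nor \eqref{eq:stable} is required here, and $p$ may depend on $n$. Among such links, one parameter and the Gaussian distribution function are thus optimal up to an additive constant.\\

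\noindent
{\bf Proof:} Let $K=n^c$. As before, we may assume that $K$ is large and that $\lambda(1)\le1/2$. We use the moves of Step 1 above to force regret $\ln\ln K-O(1)$ within $K^{O(1)}$ samples. This proves the theorem if $c$ is small enough.

First, repeat the move $-1/K$ as long as $\|\nabla\sigma\|>1$. By Taylor's formula, each such move decreases $\sigma$ by at least $1/(2K)$, so there are at most $K$ of them. Each has regret at least $-3/K$. We thus reach a state with $u\ge\frac12$ and $\|\nabla\sigma\|\le1$, with total regret at least $-3$.

Put $\Psi=\ln K$ and $\psi=\ln(1/u)$, and define
\[
X\defi\nabla\psi,\quad q\defi\|X\|^2,\quad Z\defi(\nabla^2\psi)X=\tfrac12\nabla q,\quad
V\defi\ln\frac{q+1+2(\Psi-\psi)}{q+1}.
\]
In the current state $q\le4$ and $\psi\le\ln2$, so $V$ has a value $V_0\ge\ln\Psi-O(1)$. On $\{\psi\le\Psi+\frac14\}$, the first three derivatives of $\psi$ and the first two derivatives of $V$ are bounded by $K^{O(1)}$. Let $W$ be the sum of $V$ and the regret accumulated from now on. We show that one or two moves increase $W$ by at least $K^{-O(1)}$ whenever $\psi\le\Psi$.

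Index a move by $s=ug$, where $|s|$ is a sufficiently small fixed power of $1/K$. The move displaces $\rho$ by $sX$, and two such moves stay inside $\{\psi\le\Psi+\frac14\}$. By \eqref{eq:gain} and \eqref{eq:d}, its regret is at least $2s-s^2-K^{O(1)}|s|^3$. The pair of moves $s,-s$ displaces $\rho$ by $-s^2Z$, up to an error of norm $K^{O(1)}|s|^3$. So the single move and the pair increase $W$ by at least
\begin{equation}
c_1s-K^{O(1)}s^2\qquad\text{and}\qquad c_2s^2-K^{O(1)}|s|^3,
\label{eq:two}
\end{equation}
respectively, where $c_1=2+X\cdot\nabla V$ and $c_2=-2-Z\cdot\nabla V$.

Let $a=1/(q+1+2(\Psi-\psi))$, $b=1/(q+1)$ and $k=X\cdot Z/q$, with $k=0$ if $q=0$. Then $0<a\le b$ and $\nabla V=-2aX-2(b-a)Z$. Substitution and the Cauchy--Schwarz inequality give
\begin{align*}
c_1&=2b-2(b-a)q\,(k-1),\\
c_2+kc_1&=2(k-1)+2(b-a)\big(\|Z\|^2-k^2q\big)\ge2(k-1).
\end{align*}
Note that $0\le(b-a)q\le1$. If $k-1\le b/2$, then $c_1\ge b$. Otherwise $c_2+kc_1\ge b$. In both cases,
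\[
\max\{|c_1|,c_2\}\ge b/(1+|k|)\ge K^{-O(1)} .
\]
With the appropriate sign of $s$, one of the two increments in \eqref{eq:two} is therefore at least $K^{-O(1)}$.

Continue in this way until $\psi>\Psi$ or $W\ge V_0+\ln(1+2\Psi)$. This takes $K^{O(1)}$ samples. If $\psi>\Psi$ at the end, then $V<0$ and $W\ge V_0$. Otherwise $V\le\ln(1+2\Psi)$. In either case, the accumulated regret $W-V$ is at least $V_0\ge\ln\ln K-O(1)$. $\Box$\\

The last lemma shows that two familiar alternatives miss the optimal orders. The second is the dual averaging form of mirror descent, which becomes the exponentiated gradient algorithm of \cite{KiWa} when its link is logistic.\\

\noindent
{\bf Lemma:} (a) For the logistic link with $\mu Y^2\le8$, with or without clipping, the mixture \eqref{eq:update} has $R_n=\Omega(Y^2\ln n)$ as $n\to\infty$, and $A(\delta)=\Omega(Y^4/\delta)$ as $\delta/Y^2\to0$.

(b) For every $\mu>0$ and every nondecreasing $\sigma:\R\to[0,1]$, the mixture with $\lambda(t)=\sigma(\rho(t))$ and $\rho(t+1)=\rho(t)+\mu e(t)d(t)$ has $R_n=\Omega(Y^2\ln n)$.\\

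\noindent
{\bf Proof:} Assume again that $\lambda(1)\le1/2$. In (a), the normalized link has $r^2\le32$. The move $\frac14$ increases $\psi$ by at most $8u$ and has regret at least $u/4$. Repeat it $n$ times. If $u$ stays above $n^{-1/2}$, the regret is at least $\sqrt n/4$. Otherwise it is at least $(\frac12\ln n-\ln2)/32$. If $A(\delta)<\infty$, these moves must eventually give $u\le8\delta$. Open a window there and repeat the move $-\frac14$. Each such move decreases $1/u$ by at most $8$, so $\Omega(1/\delta)$ of them start with $u\le\frac12$. Each of those has regret at least $\frac18$ to the second filter, which proves (a).

In (b), rescale $\rho$ so that the update is $\rho\mapsto\rho+g$, and suppose that $R_n\le\ln n$. Let $u_j=1-\sigma(\rho(1)+j/8)$. For $j\le n^{1/4}$, make $j$ moves $\frac18$, followed by $\lfloor n/4\rfloor$ pairs of moves $\frac18,-\frac18$. The first $j$ moves have nonnegative regret. By \eqref{eq:gain} and \eqref{eq:d}, each pair has regret at least $\frac14(u_j-u_{j+1}-u_j^2/2)$. Hence
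\[
u_{j+1}\ge u_j-u_j^2/2-O(n^{-1}\ln n).
\]
The map $x\mapsto x-x^2/2$ is increasing on $[0,1]$, and $\frac1i-\frac1{2i^2}\ge\frac1{i+1}+\frac1{6i^2}$ for $i\ge2$. For large $n$, induction gives $u_j\ge1/(j+2)$ for all $j\le n^{1/4}$. Repeating only the move $\frac18$ then yields regret at least $\frac18\sum_{j\le n^{1/4}}u_j=\Omega(\ln n)$. $\Box$

\section{Conclusion}
\label{sec:conclusion}
We treated the link of the two-filter convex mixture as a design variable. Among admissible mixtures with a constant learning rate, the least regret to the better filter is $4Y^2\ln\ln n+O(Y^2)$, and the least transient cost at steady-state excess $\delta$ is asymptotic to $4\pi Y^3/\sqrt{\delta\ln(Y^2/\delta)}$. The links \eqref{eq:link} attain both optima, while the logistic link attains neither. The regret lower bound also holds for unconstrained vector parameters with three bounded derivatives. We proved the lower bound on the transient cost only for a scalar parameter, and none of the lower bounds covers learning rates that vary with time or with the data, such as the power-normalized rules reviewed in \cite{survey}.

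\end{document}
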